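# Sharp Growth Conditions for Numerical Integration by Finite Matrix Approximation of a Multiplication Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast $f$ may grow if the integral of $f(g)$ is to be recovered from finite sections of the operator of multiplication by $g$. For general bases, Sarmavuori and Särkkä treated quadratic growth. We show by an example that their theorem needs a further hypothesis. Our convergence results assume that the span of the basis is a core of the operator, and that the integrand is locally bounded and almost everywhere continuous. We prove convergence for growth of any order $p\ge2$ for which the basis approximates the powers of $g$ fast enough. For unbounded $g$, we characterise the nonnegative $f$ for which the method converges in every orthonormal basis of a given span. We then find the exact threshold for the weight $x^ae^{-x}$ with $a>-1$, Laguerre polynomials, and $g(x)=x^\alpha$ with noninteger $\alpha>0$. The method converges for integrands of size $o(x^{4\alpha+a+2})$, tends to an explicit wrong value for $x^{4\alpha+a+2}$, and diverges for higher powers. The cases $a=0$, $\alpha=1/2,3/2$ answer a question left open by Sarmavuori and Särkkä.

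## 1 Introduction

This article concerns the growth that can be allowed for the outside function $f$ when

$$
I[f]=\int_\Omega f(g(x))\,w(x)\,dx \tag{1}
$$

is computed by the matrix method of Sarmavuori and Särkkä [1, 2]. Here $w$ is a probability density on $\Omega\subset\mathbb R^d$, and the inside function $g$ is real and measurable.

The method starts from a complete orthonormal system $\phi_0=1,\phi_1,\ldots$ in $L^2=L^2_w(\Omega)$ with $g\phi_i\in L^2$ for all $i$. One forms the matrix $M_n[g]$ with elements $\langle\phi_i,g\phi_j\rangle$, $0\le i,j\le n$, and approximates (1) by

$$
I_n[f]=[f(M_n[g])]_{0,0}=\sum_{i=0}^n w_i\,f(\lambda_i). \tag{2}
$$

The nodes $\lambda_i$ are the eigenvalues of $M_n[g]$. The weights $w_i$ are the squared moduli of the zeroth components of orthonormal eigenvectors.

For $g(x)=x$ and orthogonal polynomials, (2) is Gaussian quadrature, whose convergence for fast-growing functions is classical [3, 4]. Bounded inside and outside functions were treated in [1]. The general theorem for unbounded functions is [2, Theorem 19]. It asserts convergence for Riemann–Stieltjes integrable $f$ of at most quadratic growth. Faster growth is reached in [2] for a polynomial $g$ with a polynomial basis, for matrices with nonnegative elements, and for the example $g(x)=x\cos\sqrt x$. We know of no later extension.

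For $g(x)=\sqrt x$ and $g(x)=x^{3/2}$ with Laguerre polynomials, the quadratic theorem covers integrands $f(g(x))$ of size $x$ and $x^3$, respectively. The experiments in [2, Section 4] suggest divergence for $e^x/(1+x^2)$. That paper leaves open whether the divergence is real and at what growth it begins.

The arguments of [2] use the claim that the span of the basis is always a core [2, Theorem 5]. This claim is not correct. Fischer, Burgarth and Lonigro [5] explain what happens without a core: the sections of a semibounded operator approximate the Friedrichs extension of its restriction to the span, which may be a different operator. We give a short example in which the quadrature itself fails, and afterwards assume that the span is a core. The assumption holds in all our Laguerre and Gaussian examples.

For locally bounded integrands that are continuous almost everywhere, our contributions are as follows.

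1. We replace the exponent 2 by any $p\ge2$ that satisfies an approximation condition on the powers of $g$ (Theorem 4). The condition is empty for $p=2$.
2. We find the exact growth that a given span guarantees. Let $g$ be unbounded, and let $g^{k_*}$ be its first power outside the span. For $f\ge0$, the method converges in every orthonormal basis of the span if and only if $f(t)=O(|t|^{2k_*})$ on the convex hull of the essential range of $g$ (Theorem 6).
3. For the weight $x^ae^{-x}$, $a>-1$, Laguerre polynomials and $g(x)=x^\alpha$ with noninteger $\alpha>0$, we raise the admissible growth of the integrand from $O(x^{2\alpha})$ to $o(x^{4\alpha+a+2})$. We prove that this is exact and compute the error at the threshold (Theorem 13).
4. In the same setting, we find the scaling limit of the weights at nodes of order $n$ (Theorem 12). It is a weighted Marchenko–Pastur law, and it proves the divergence observed in [2].

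Section 2 fixes the notation and collects standard facts. Section 3 contains the convergence theorems, Section 4 applies them to examples, and Section 5 concludes. A computation with Toeplitz operators is placed in Appendix A.

## 2 Preliminaries

Let $V_n$ be the span of $\phi_0,\ldots,\phi_n$, let $P_n$ be the orthogonal projection onto $V_n$, and put $P_n^\perp=1-P_n$ and $D_0=\bigcup_nV_n$. The operator $A_nv=P_n(gv)$ on $V_n$ has the matrix $M_n[g]$.

Let $\mu_n=\sum_iw_i\delta_{\lambda_i}$, and let $\mu$ be the distribution of $g$ under $w$. Then $I_n[f]=\int f\,d\mu_n$ and $I[f]=\int f\,d\mu$. All these measures are supported in the closed convex hull $J$ of the essential range of $g$.

The space $D_0$ is a *core* if it is dense in $\{v\in L^2:gv\in L^2\}$ for the norm $\|v\|+\|gv\|$. Polynomials are dense in $L^2$ of every finite measure with an exponential moment. They therefore form a core when $w$ is a Laguerre or Gaussian weight and $g$ is polynomially bounded.

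**Theorem 1.** *If $D_0$ is a core, then $\chi(A_n)P_nv\to\chi(g)v$ for every $v\in L^2$ and every bounded continuous $\chi$. In particular, $\mu_n\to\mu$ weakly.*

*Proof.* For $v\in D_0$ we have $P_n(gP_nv)\to gv$. Convergence on a core implies strong resolvent convergence, and hence strong convergence of bounded continuous functions of the operators [6, Theorems VIII.25(a) and VIII.20(b)]. ∎

**Definition 1.** A function $f:\mathbb R\to\mathbb R$ is *admissible* if it is locally bounded and continuous $\mu$-almost everywhere. It is *uniformly integrable* if

$$
\lim_{R\to\infty}\limsup_{n\to\infty}\int_{|t|>R}|f|\,d\mu_n=0 .
$$

By Lebesgue's criterion, the locally bounded Riemann–Stieltjes integrable functions of [2] are admissible. The next lemma is a standard form of the domination arguments used in [2].

**Lemma 2.** *Let $D_0$ be a core and $f$ admissible. If $f$ is uniformly integrable, then $f\in L^1(\mu)$ and $I_n[f]\to I[f]$. If $f^2$ is uniformly integrable, then $f(A_n)1\to f(g)$ in $L^2$.*

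*Proof.* Weak convergence gives convergence of the integrals of $f$ and $|f|$ over bounded intervals whose endpoints are not atoms of $\mu$. Uniform integrability then controls the tails of both $\mu_n$ and $\mu$. This proves the first claim.

For the second, let $\chi$ be continuous with compact support. The first claim gives $\|(f-\chi)(A_n)1\|^2\to\int(f-\chi)^2d\mu$, which can be made arbitrarily small. Theorem 1 gives $\chi(A_n)1\to\chi(g)$. ∎

### 2.1 Laguerre expansions

Let $a>-1$ and $w(x)=x^ae^{-x}/\Gamma(a+1)$ on $[0,\infty)$. The Laguerre polynomials $L_k=L_k^{(a)}$ satisfy

$$
\|L_k\|^2=h_k=\frac{(a+1)_k}{k!}\sim\frac{k^a}{\Gamma(a+1)} .
$$

We put $\phi_k=h_k^{-1/2}L_k$ and expand $v=\sum_k\hat v(k)L_k$. With $b_k=\sqrt{k(k+a)}$, we have

$$
x\phi_k=-b_{k+1}\phi_{k+1}+(2k+a+1)\phi_k-b_k\phi_{k-1}, \tag{3}
$$

$$
\|x^{1/2}v\|^2=\sum_{k\ge0}(k+a+1)h_k\,|\hat v(k)-\hat v(k+1)|^2, \tag{4}
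$$

$$
\widehat{x^\tau}(k)=\frac{\Gamma(a+\tau+1)}{\Gamma(a+1)}\,\frac{(-\tau)_k}{(a+1)_k}\qquad(\tau>0). \tag{5}
$$

These are, respectively, the three-term recurrence, Parseval's identity combined with $L_k^{(a)}=L_k^{(a+1)}-L_{k-1}^{(a+1)}$, and a consequence of Rodrigues' formula [7, Section 5.1]. Formula (4) holds whenever $v$ and $x^{1/2}v$ belong to $L^2$.

For every $s\ge0$ there is a constant $C_s$ such that

$$
\|x^sv\|\le(4n+C_s)^s\|v\|\qquad(v\in V_n). \tag{6}
$$

For integer $s$ this follows by iterating (3). For other $s$ it follows by Hölder's inequality.

## 3 Convergence

Section 3.1 shows why a core is assumed. Section 3.2 extends convergence beyond quadratic growth, and Section 3.3 determines what can be deduced from the span alone. The last two sections treat powers of $x$ in the Laguerre basis: the estimates are in Section 3.4 and the exact threshold is in Section 3.5.

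### 3.1 Failure of convergence without a core

**Theorem 3.** *Let $w(x)=e^{-x}$ on $[0,\infty)$, $g(x)=x$ and $f(t)=1/(1+|t|)$. There is a complete orthonormal system with $\phi_0=1$ and $g\phi_i\in L^2$ for which $\sup_nI_n[f]<I[f]$.*

*Proof.* Write $[u,v]=\int(1+x)\bar uv\,w\,dx$. Let

$$
\xi=e^{x/2}(1+x)^{-3/2}+c_0+c_1x,
$$

where $c_0,c_1$ are chosen so that $\int\xi w\,dx=1$ and $\int x\xi w\,dx=-1$. Then $[\xi,\xi]<\infty$ and $[\xi,1]=0$, but $(1+x)\xi\notin L^2$.

The functional $v\mapsto[\xi,v]$ on $\{v\in L^2:xv\in L^2\}$ is therefore unbounded in the $L^2$ norm. Its kernel is dense in $L^2$ and contains 1, so we can choose the orthonormal system inside this kernel.

Let $u=1/(1+x)$. The function $u_n=(A_n+1)^{-1}1$ is the $[\cdot,\cdot]$-orthogonal projection of $u$ onto $V_n$. Moreover, $I_n[f]=[u_n,u_n]$ and $I[f]=[u,u]$. Since $[\xi,V_n]=0$ and $[\xi,u]=1$, Bessel's inequality gives $I_n[f]\le I[f]-1/[\xi,\xi]$. ∎

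### 3.2 Convergence beyond quadratic growth

Let

$$
\Lambda_n=\max\Big\{1,\ \sup_{v\in V_n,\,\|v\|=1}\|gv\|\Big\},\qquad e_j=P_n\big(g\,P_n^\perp g^j\big).
$$

We have $A_n1=P_ng$ and $A_nP_ng^j=P_ng^{j+1}-e_j$. If $g^N\in L^2$, induction gives

$$
A_n^N1=P_ng^N-\sum_{j=1}^{N-1}A_n^{N-1-j}e_j . \tag{7}
$$

Without the error terms, this is the familiar identity behind the exactness of Gaussian quadrature. We combine it with the dyadic decomposition used in Bernstein's inverse theorems [8, Chapter 7].

**Theorem 4.** *Let $D_0$ be a core and $p\ge2$. Suppose that for every integer $j$ with $1\le j<p/2$ we have $g^j\in L^2$ and*

$$
\sum_{i=0}^\infty\Lambda_{2^{i+1}}^{\,p/2-j}\,\|P_{2^i}^\perp g^j\|<\infty. \tag{8}
$$

*Then $|t|^p$ is uniformly integrable. Consequently, $I_n[f]\to I[f]$ for every admissible $f$ with $|f(t)|\le c(1+|t|^p)$.*

*Suppose further that $g_1,g_2$ satisfy these hypotheses with exponents $p_1,p_2$, and that $f_i$ is admissible for $g_i$ with $|f_i(t)|\le c(1+|t|^{p_i/2})$. Then*

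$$
[f_1(M_n[g_1])\,f_2(M_n[g_2])]_{0,0}\to\int_\Omega f_1(g_1)f_2(g_2)\,w\,dx .
$$

*Proof.* Write $p/2=N+s$, where $N\ge0$ is an integer and $0<s\le1$. We apply $|A_n|^s$ to (7).

By duality, $\|e_j\|\le\Lambda_n\|P_n^\perp g^j\|$. The $j$th term of the sum therefore has norm at most $\Lambda_n^{p/2-j}\|P_n^\perp g^j\|$. This tends to zero by (8), because $\Lambda_n$ is nondecreasing and $\|P_n^\perp g^j\|$ is nonincreasing.

It remains to treat $P_ng^N$. For $u\in V_m$ with $m\le n$, Hölder's inequality gives

$$
\||A_n|^su\|\le\|A_nu\|^s\|u\|^{1-s}\le\Lambda_m^s\|u\|.
$$

Fix $l$ and put $v=P_{2^l}g^N$. For $n\ge2^l$, split $P_ng^N-v$ into the blocks $(P_{\min(n,2^{i+1})}-P_{2^i})g^N$ with $2^l\le2^i<n$. This gives

$$
\||A_n|^s(P_ng^N-v)\|\le\delta_l:=\sum_{i\ge l}\Lambda_{2^{i+1}}^s\|P_{2^i}^\perp g^N\|.
$$

Here $\delta_l\to0$ by (8), and $\delta_l=0$ if $N=0$.

For $R\ge2$, let $\chi_R:\mathbb R\to[0,1]$ be continuous, equal to 0 for $|t|\le R/2$ and equal to 1 for $|t|\ge R$. By Theorem 1,

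$$
\|\chi_R(A_n)|A_n|^sv\|\le\|\chi_R(A_n)P_n(gv)\|\to\|\chi_R(g)gv\|.
$$

Together these estimates give

$$
\limsup_{n\to\infty}\Big(\int_{|t|>R}|t|^p\,d\mu_n\Big)^{1/2}\le\delta_l+\|\chi_R(g)gv\|.
$$

Letting $R\to\infty$ and then $l\to\infty$ proves uniform integrability.

Both conclusions now follow from Lemma 2. For the product, note that the matrix element is the inner product of two vectors that converge in $L^2$. ∎

**Remark 1.** For $p=2$ there is nothing to check in (8), and we obtain [2, Theorem 19] with the core hypothesis added. If all powers of $g$ lie in $D_0$, every series in (8) terminates. This is the situation of the polynomial theorem [2, Theorem 20].

For the classical bases, smoothness can replace the requirement that $g$ be a polynomial.

**Theorem 5.** *Let $w$ be a Laguerre weight on $[0,\infty)$ or a Gaussian weight on $\mathbb R^d$, and use the Laguerre or product Hermite polynomials ordered by total degree. Let $g$ be smooth, up to the origin in the Laguerre case, and let $g$ and each of its derivatives be polynomially bounded. Then $I_n[f]\to I[f]$ for every polynomially bounded admissible $f$.*

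*Proof.* The recurrence relations show that $\Lambda_n$ grows at most polynomially. The basis functions are eigenfunctions of a symmetric second-order differential operator with polynomial coefficients, and the eigenvalues are proportional to the degree. Each $g^j$ is smooth with polynomially bounded derivatives. Repeated integration by parts therefore shows that $\|P_n^\perp g^j\|$ decays faster than every power of $n$. Thus (8) holds for all $p$. ∎

The example $g(x)=x\cos\sqrt x$ of [2] satisfies these hypotheses.

### 3.3 The exact growth guaranteed by a span

Let

$$
k_*=\inf\{j\ge1:\ g^j\notin D_0\}\in\{1,2,\ldots,\infty\}.
$$

By a *basis of $D_0$* we mean an orthonormal sequence that starts with 1 and has linear span $D_0$.

**Theorem 6.** *Let $D_0$ be a core, let $g$ be essentially unbounded, and let $f\ge0$ be admissible. The following are equivalent.*

1. *$f(t)\le c(1+|t|^{2k_*})$ on $J$ for some $c$. If $k_*=\infty$, this means that $f$ is bounded on $J$ by some polynomial.*
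2. *$I_n[f]\to I[f]<\infty$ for every basis of $D_0$.*
3. *$\sup_nI_n[f]<\infty$ for every basis of $D_0$.*

*Proof.* The series in (8) terminate for $j<k_*$, and all measures are supported in $J$. So 1 implies 2 by Theorem 4 and Lemma 2. Clearly 2 implies 3.

Assume that 1 fails. Let $V\subset D_0$ be a finite-dimensional subspace containing 1. We claim that one vector of $D_0$ can be added to $V$ so that the resulting quadrature value is as large as we please.

Let $j$ be the least integer with $g^j\notin V$. It is finite, because the powers of an unbounded function are linearly independent, and $j\le k_*$. Also $g^j\in L^2$, because $g^{j-1}\in D_0$. The ratio $f(t)/t^{2j}$ is unbounded at an infinite end of $J$. By symmetry, suppose that this end is $+\infty$.

Let $\xi\ne0$ be the component of $g^j$ orthogonal to $V$. The space $D_0\cap V^\perp$ is dense in $V^\perp$, so it contains a unit vector $u_0$ with $|\langle u_0,\xi\rangle|\ge\frac34\|\xi\|$. Put $U=V+\mathbb Cu_0$.

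Since $D_0$ is a core, $\langle z,gz\rangle$ is unbounded above on the unit sphere of $D_0$. Removing the component of $z$ in $U$ changes this form by a bounded amount. The form is therefore also unbounded above on the unit sphere of $D_0\cap U^\perp$.

For a unit vector $z\in D_0\cap U^\perp$ and $0\le\theta\le1/10$, put

$$
u_\theta=u_0\cos\theta+z\sin\theta,\qquad W_\theta=V+\mathbb Cu_\theta .
$$

Then $|\langle u_\theta,\xi\rangle|\ge\|\xi\|/2$. Let $t>0$ exceed the largest eigenvalue of the compression of $g$ to $W_0=U$. Choose $z$ so that $\langle u_{1/10},gu_{1/10}\rangle>t$. By continuity, there is a $\theta$ for which the compression $A$ of $g$ to $W_\theta$ has largest eigenvalue exactly $t$.

Let $e=e'+c_0u_\theta$, with $e'\in V$, be a corresponding unit eigenvector. Projecting the eigenvalue equation onto $V$ gives $\|e'\|\le C_V/t$, where $C_V$ is the norm of multiplication by $g$ restricted to $V$.

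Because $1,\ldots,g^{j-1}\in V$, the vector $A^j1$ is the projection of $g^j$ onto $W_\theta$. Hence

$$
t^j|\langle e,1\rangle|=|\langle e,g^j\rangle|\ge\frac{|c_0|\,\|\xi\|}{2}-\frac{C_V\|g^j\|}{t}\ge\frac{\|\xi\|}{4}
$$

for all $t$ above a bound that does not depend on $z$. The quadrature value on $W_\theta$ is thus at least $f(t)\|\xi\|^2/(16t^{2j})$. This proves the claim.

Now alternate two steps. Add a vector given by the claim, with quadrature values tending to infinity. Then add the normalised orthogonal component of the first original basis function that is not yet in the span. This produces a basis of $D_0$ that violates 3. ∎

In particular, if $g$ is unbounded and $g\notin D_0$, quadratic growth cannot be improved without using how the spaces $V_n$ exhaust $D_0$.

### 3.4 Estimates for powers in the Laguerre basis

In this section and the next, we use the weight and basis of Section 2.1 and take $g(x)=x^\alpha$, where $\alpha>0$ is not an integer. Put

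$$
m_*=4\alpha+a+2,\qquad q=\frac{m_*}{2\alpha},\qquad \kappa=\frac{\Gamma(a+\alpha+1)}{\Gamma(-\alpha)\sqrt{\Gamma(a+1)}}\ne0 .
$$

The index $n$ is assumed to be large. Constants $C$ may depend on $a$, $\alpha$ and other fixed exponents, but on nothing else.

By (5) and (6), Theorem 4 covers integrands $x^m$ with $m<m_*-1$. To gain the last power and prove optimality, we show that the weights at the large nodes come from the jump that $P_n$ creates in the coefficient sequence of $g$.

Let $y=x/n$, and for real $\beta$ put

$$
\|v\|_\beta=\|(y+n^{-2})^\beta v\|.
$$

Hölder's inequality gives

$$
\|v\|_\beta\le\|v\|^{1-2\beta}\|v\|_{1/2}^{2\beta}\qquad(0\le\beta\le\tfrac12). \tag{9}
$$

For $1\le r\le n$, define

$$
\psi_r=h_n^{-1/2}\sum_{k=0}^n\rho^{\,n-k}L_k,\qquad\rho=1-\frac1r,
$$

so that $\psi_1=\phi_n$. For noninteger $\tau>0$, define $\zeta_\tau$ by

$$
P_n^\perp x^\tau=d_n(\tau)\,\zeta_\tau,\qquad d_n(\tau)=h_n^{1/2}\,\widehat{x^\tau}(n+1).
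$$

The normalisations are chosen so that $\hat\psi_r(n)=\hat\zeta_\tau(n+1)=h_n^{-1/2}$. By (5),

$$
|d_n(\tau)|\le Cn^{-\tau-1-a/2},\qquad\kappa_n:=n^{(q-1)\alpha}d_n(\alpha)\to\kappa, \tag{10}
$$

where we used $(q-1)\alpha=\alpha+1+a/2$.

Let $\mathcal E(v)$ be the sum in (4) with the term $k=n$ omitted. Its square root is a seminorm, and

$$
\|u\|_{1/2}^2=\frac{\mathcal E(u)}{n}+\frac{\|u\|^2}{n^2}\qquad\text{if }\hat u(n)=\hat u(n+1). \tag{11}
$$

**Lemma 7.** *For $1\le r\le n$ and noninteger $\tau>0$,*

$$
\|\psi_r\|^2\le Cr,\quad\mathcal E(\psi_r)\le Cn/r,\quad\|\zeta_\tau\|^2\le Cn,\quad\mathcal E(\zeta_\tau)\le C. \tag{12}
$$

*Moreover:*

1. *If $0\le\beta<1/4$, then $\|\psi_r\|_\beta\le Cr^{1/2-2\beta}$.*
2. *If $1/4<\beta\le1/2$, then $\|\zeta_\tau+\psi_r\|_\beta\le Cr^{1/2-2\beta}$ and $\|\zeta_\tau\|_\beta\le C$.*

*Proof.* We have $\|\psi_r\|^2=\sum_{k\le n}(h_k/h_n)\rho^{2(n-k)}$. The terms with $k\ge n/2$ contribute at most $Cr$. The others contribute at most $Cne^{-n/r}\le Cr$, since $\sum_{k\le n}h_k\le Cnh_n$. The sequence $(k+a+1)h_k$ is increasing, so

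$$
\mathcal E(\psi_r)\le\frac{n+a+1}{r^2(1-\rho^2)}\le\frac{Cn}{r}.
$$

For $k>n$, formula (5) gives

$$
|\hat\zeta_\tau(k)|\le Ch_n^{-1/2}\Big(\frac nk\Big)^{\tau+a+1},\qquad\hat\zeta_\tau(k)-\hat\zeta_\tau(k+1)=\frac{\tau+a+1}{k+a+1}\,\hat\zeta_\tau(k).
$$

Summation proves the other two bounds in (12).

Now let $u=\psi_r-\psi_{r'}$ with $r\le r'\le\min(2r,n)$, or let $u=\zeta_\tau+\psi_n$ and $r=n$. In both cases $\hat u(n)=\hat u(n+1)$. By (11) and (12), $\|u\|\le Cr^{1/2}$ and $\|u\|_{1/2}\le Cr^{-1/2}$. By (9),

$$
\|u\|_\beta\le Cr^{1/2-2\beta}\qquad(0\le\beta\le\tfrac12).
$$

Also $\|\psi_1\|_\beta\le C$ by (6). Statement 1 follows by telescoping over dyadic scales from 1 to $r$. The first bound in statement 2 follows by telescoping from $r$ to $n$, and the second by taking $r=1$. ∎

Weighted bounds for Laguerre partial sums go back to Askey and Wainger [9] and Muckenhoupt [10]. We need the following version, which we prove directly.

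**Lemma 8.** *If $0\le\beta<1/4$ and $\beta'<\beta$, then $\|P_nv\|_\beta\le C\|v\|_{\beta'}$ for all $v\in L^2$.*

*Proof.* First let $r\le n$ be a positive integer, and suppose that $v$ vanishes where $y+n^{-2}>r^{-2}$. Then $\|v\|_{1/2}\le\|v\|/r$. For $n\le k<n+r$,

$$
|\hat v(n)|^2\le2|\hat v(k)|^2+2r\sum_{i=n}^{n+r-1}|\hat v(i)-\hat v(i+1)|^2 .
$$

Average over these $k$, for which $h_k$ is comparable to $h_n$. By (4), the number $c=h_n^{1/2}\hat v(n)$ satisfies

$$
|c|^2\le Cr^{-1}\|v\|^2+Cr\|v\|_{1/2}^2\le Cr^{-1}\|v\|^2 .
$$

The function $u=P_nv-c\psi_r$ has $\hat u(n)=\hat u(n+1)=0$, and $\mathcal E(P_nv)\le n\|v\|_{1/2}^2$. Hence (11) and (12) give $\|u\|\le C\|v\|$ and $\|u\|_{1/2}\le C\|v\|/r$. Applying (9) to $u$ and Lemma 7(1) to $\psi_r$, we obtain

$$
\|P_nv\|_\beta\le Cr^{-2\beta}\|v\|. \tag{13}
$$

For general $v$, let $v_i$ be its restriction to the set $4^{-i-1}<y+n^{-2}\le4^{-i}$, for $i\ge0$. This set is empty unless $2^i\le n$. By (13),

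$$
\|P_nv_i\|_\beta\le C4^{-i\beta}\|v_i\|\le C4^{-i(\beta-\beta')}\|v\|_{\beta'},
$$

and the right side is summable.

The remaining part $v_*$ is supported where $y+n^{-2}>1$. By (6) and duality,

$$
\|P_nv_*\|_\beta\le C\|P_nv_*\|\le C\|v_*\|_{-|\beta'|}\le C\|v\|_{\beta'}.\qquad∎
$$

Let $K$ be the least integer with $K\alpha>1/4$. Since $K\alpha\le\alpha+1/4$ and $(q-1)\alpha>\alpha+1/2$, the number

$$
\eta=q-1-K
$$

is positive.

**Lemma 9.** *There is a $\beta\in(1/4,1/2)$ such that, whenever $v$ and $gv$ belong to $L^2$,*

$$
\|A_n^{K-1}P_n(gv)\|\le Cn^{K\alpha}\|v\|_\beta .
$$

*Proof.* Choose $\theta<\alpha$ with $1/4<K\theta<1/2$, and put $\beta=K\theta$. For $0\le i\le K-1$ we have $i\theta<1/4$. Lemma 8 therefore gives

$$
\|P_n(y^\alpha v)\|_{i\theta}\le C\|y^\alpha v\|_{(i+1)\theta-\alpha}\le C\|v\|_{(i+1)\theta}.
$$

Compose these $K$ inequalities. ∎

We fix this $\beta$ and write $B_n=n^{-\alpha}A_n$. The operators $B_n$ are positive definite, and they are uniformly bounded by (6).

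**Lemma 10.** *Let $R\ge1$, and let $\chi:[0,\infty)\to[0,1]$ vanish on $[0,R)$. For $1\le r\le n$,*

$$
\big\|\chi(A_n)\big(A_n^q1-\kappa_nB_n^{q-1}\psi_r\big)\big\|\le C\big(R^{-1}+n^{-\alpha}+r^{1/2-2\beta}\big). \tag{14}
$$

*If $\delta>0$ and $\chi$ also vanishes on $(\delta n^\alpha,\infty)$, then*

$$
\|\chi(A_n)A_n^q1\|\le C\big(R^{-1}+n^{-\alpha}+\delta^\eta\big). \tag{15}
$$

*Proof.* Fix an integer $N\ge q+1$. By (7),

$$
A_n^q1=A_n^{q-N}P_ng^N-\sum_{j=1}^{N-1}A_n^{\eta+1-j}\,A_n^{K-1}e_j .
$$

After $\chi(A_n)$ is applied, the first term has norm at most $\|g^N\|/R$.

If $j\alpha$ is an integer, then $e_j=0$ for large $n$. Otherwise $e_j=d_n(j\alpha)P_n(g\zeta_{j\alpha})$. In that case (10), Lemma 7(2) and Lemma 9 give

$$
\|A_n^{K-1}e_j\|\le Cn^{K\alpha-j\alpha-1-a/2}=Cn^{-\eta\alpha-(j-1)\alpha}.
$$

At the eigenvalues $t$ of $A_n$ with $\chi(t)\ne0$, we have $t^{\eta+1-j}\le t^\eta\le Cn^{\eta\alpha}$. The terms with $j\ge2$ therefore contribute at most $Cn^{-\alpha}$. Under the additional support assumption, the term $j=1$ contributes at most $C\delta^\eta$. This proves (15).

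For (14), write the term $j=1$ as

$$
-A_n^{q-2}e_1=\kappa_nB_n^{q-1}\psi_r-d_n(\alpha)\,A_n^\eta A_n^{K-1}P_n\big(g(\zeta_\alpha+\psi_r)\big).
$$

By (10), Lemma 9 and Lemma 7(2), the last term has norm at most

$$
Cn^{-(q-1)\alpha+\eta\alpha+K\alpha}\,r^{1/2-2\beta}=Cr^{1/2-2\beta}.\qquad∎
$$

It remains to identify the contribution of $\psi_r$. Let

$$
\operatorname{mp}(y)=\frac1{2\pi}\sqrt{\frac{4-y}{y}}\quad(0<y<4),\qquad\operatorname{mp}(y)=0\quad(y\ge4),
$$

be the Marchenko–Pastur density. Euler's beta integral gives, for $s\ge0$,

$$
\operatorname{Cat}(s):=\int_0^4y^s\operatorname{mp}(y)\,dy=\frac{\Gamma(2s+1)}{\Gamma(s+1)\Gamma(s+2)} .
$$

**Lemma 11.** *If $\varphi$ is continuous on $[0,\infty)$ and vanishes near 0, then*

$$
\lim_{r\to\infty}\lim_{n\to\infty}\langle\psi_r,\varphi(B_n)\psi_r\rangle=\alpha\int_0^4\varphi(y^\alpha)\operatorname{mp}(y)\,\frac{dy}{y}.
$$

*Proof.* See Appendix A. ∎

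### 3.5 The exact threshold for powers in the Laguerre basis

As in [2, Section 4], we return to the original variable through the nodes $x_i=\lambda_i^{1/\alpha}$. The resulting rule for $\int_0^\infty Fw\,dx$ is

$$
S_n[F]=\big[F\big(M_n[x^\alpha]^{1/\alpha}\big)\big]_{0,0}=\sum_{i=0}^nw_iF(x_i).
$$

By (6), $0<x_i\le4n+C$.

**Theorem 12.** *Let $a>-1$, and let $\alpha>0$ be a noninteger. For every continuous $\varphi$ on $[0,\infty)$ that vanishes near 0,*

$$
\lim_{n\to\infty}n^{m_*}\sum_{i=0}^nw_i\,\varphi(x_i/n)=\alpha\kappa^2\int_0^4\varphi(y)\,y^{-2\alpha-1}\operatorname{mp}(y)\,dy .
$$

*Proof.* The points $x_i/n$ stay in a bounded set. By linearity, we may therefore assume that $0\le\varphi(y)\le y^{m_*}$. Put

$$
\chi(t)=\big(\varphi(y)\,y^{-m_*}\big)^{1/2},\qquad y=t^{1/\alpha}/n .
$$

The expression whose limit we seek is $\|\chi(A_n)A_n^q1\|^2$. The function $\chi$ vanishes below a fixed positive multiple of $n^\alpha$, so (14) gives

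$$
\limsup_{n\to\infty}\Big|\,\|\chi(A_n)A_n^q1\|-|\kappa_n|\,\|\chi(A_n)B_n^{q-1}\psi_r\|\,\Big|\le Cr^{1/2-2\beta}.
$$

Furthermore,

$$
\|\chi(A_n)B_n^{q-1}\psi_r\|^2=\langle\psi_r,\tilde\varphi(B_n)\psi_r\rangle,\qquad\tilde\varphi(y^\alpha)=\varphi(y)\,y^{-2\alpha}.
$$

Since $\beta>1/4$, the result follows from (10) and Lemma 11 by letting $r\to\infty$. ∎

**Theorem 13.** *Let $a>-1$, let $\alpha>0$ be a noninteger, and let $m_*=4\alpha+a+2$. Let $F:[0,\infty)\to\mathbb R$ be locally bounded and continuous almost everywhere.*

1. *If $F(x)/x^{m_*}\to c\in\mathbb R$ as $x\to\infty$, then*
$$
\lim_{n\to\infty}S_n[F]=\int_0^\infty Fw\,dx+c\,\alpha\kappa^2\operatorname{Cat}(2\alpha+a+1).
$$
*In particular, the rule converges to the integral whenever $F(x)=o(x^{m_*})$.*

2. *If $m>m_*$, then $S_n[x^m]\sim\alpha\kappa^2\operatorname{Cat}(m-2\alpha-1)\,n^{m-m_*}$.*

3. *Let $F$ be nonnegative, nondecreasing for large $x$, and integrable against $w$. Then $S_n[F]\to\int_0^\infty Fw\,dx$ if and only if $F(x)=o(x^{m_*})$.*

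*Proof.* Apply (15) with $R=1$ and a fixed $\delta\ge\sup_n\|B_n\|$. The nodes with $x_i<1$ contribute at most 1, so

$$
\sup_nS_n[x^{m_*}]<\infty. \tag{16}
$$

If $F(x)=o(x^{m_*})$, then $F(t^{1/\alpha})$ is uniformly integrable by (16), and Lemma 2 gives convergence. By linearity, it remains to prove statement 1 for $F(x)=x^{m_*}$.

Fix $X\ge1$ and $\epsilon>0$. Let $\omega$ be continuous and nondecreasing, equal to 0 on $[0,1]$ and equal to 1 on $[2,\infty)$. For large $n$, split $x^{m_*}$ with the three nonnegative factors

$$
1-\omega(x/X),\qquad\omega(x/X)-\omega\big(x/(\epsilon n)\big),\qquad\omega\big(x/(\epsilon n)\big).
$$

By Theorem 1, the first part tends to $\int x^{m_*}(1-\omega(x/X))\,w\,dx$. By (15), the upper limit of the second part is at most $C(X^{-\alpha}+\epsilon^{\alpha\eta})^2$. By Theorem 12, the third part tends to

$$
\alpha\kappa^2\int_0^4\omega(y/\epsilon)\,y^{2\alpha+a+1}\operatorname{mp}(y)\,dy .
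$$

Letting $X\to\infty$ and $\epsilon\to0$ proves statement 1.

For statement 2, the bound (16) shows that the nodes below $2\epsilon n$ contribute at most $C(\epsilon n)^{m-m_*}$. Apply Theorem 12 with $\varphi(y)=y^m\omega(y/\epsilon)$, and let $\epsilon\to0$.

In statement 3, sufficiency is already proved. For necessity, Theorem 12 gives a constant $c_1>0$ such that $\sum_{x_i\ge n}w_i\ge c_1n^{-m_*}$ for all large $n$. For fixed $X$ and large $n$, we therefore have

$$
S_n[F]\ge S_n[F\,1_{[0,X]}]+c_1F(n)\,n^{-m_*}.
$$

Suppose that $S_n[F]$ converges to the integral. Letting $n\to\infty$ and then $X\to\infty$ gives $F(n)=o(n^{m_*})$. Monotonicity extends this from the integers to all real $x$. ∎

## 4 Examples

The values in this section are exact consequences of the theorems.

Consider first $w(x)=e^{-x}$ and the two nonpolynomial inside functions tested in [2]. We have $\kappa=-1/4$ for $\alpha=1/2$ and $\kappa=9/16$ for $\alpha=3/2$. Theorem 13 gives the following table.

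| $g(x)$ | Growth of $F$ covered in [2] | Exact condition | $\int x^{m_*}w\,dx$ | $\lim_nS_n[x^{m_*}]$ |
|---|---|---|---|---|
| $\sqrt x$ | $O(x)$ | $o(x^4)$ | $24$ | $24+\frac1{16}$ |
| $x^{3/2}$ | $O(x^3)$ | $o(x^8)$ | $40320$ | $40320+\frac{1701}{256}$ |

Thus the rule based on $\sqrt x$ is consistent for every power $x^m$ with $0\le m<4$, while for $x^4$ it converges to $24.0625$.

This gain depends on using the polynomials in order of degree. Here $k_*=1$. By Theorem 6, every $x^m$ with $m>1$ gives unbounded approximations for $g(x)=\sqrt x$ in some other orthonormal basis of the polynomials.

Next, let $F(x)=e^x/(1+x^2)$, the fast-growing test function of [2]. For $0<\epsilon<4$, Theorem 12 shows that the nodes above $(4-\epsilon)n$ carry weight at least $c_\epsilon n^{-m_*}$ for large $n$, with $c_\epsilon>0$. No node exceeds $4n+C$. Hence, for every noninteger $\alpha>0$,

$$
\lim_{n\to\infty}\frac1n\log S_n[F]=4 .
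$$

The divergence seen in [2] is therefore present in exact arithmetic, and the approximations tend to infinity exponentially.

Finally, let $w(x)=\pi^{-d/2}e^{-|x|^2}$ on $\mathbb R^d$ and $g(x)=|x|^\gamma$, where $\gamma>0$ is not an even integer. Use all polynomials of total degree at most $N$. The compression of $g$ commutes with orthogonal transformations, so it preserves the radial polynomials, which include 1. In the variable $|x|^2$, the rule is exactly the Laguerre rule with

$$
a=\frac d2-1,\qquad\alpha=\frac\gamma2,\qquad n=\lfloor N/2\rfloor .
$$

By Theorem 13, for $m\ge0$ the approximations of $\int|x|^mw\,dx$ converge to the integral if and only if

$$
m<4\gamma+d+2 .
$$

The quadratic theorem gives only $m\le2\gamma$.

## 5 Conclusions

When the span of the basis is a core, the quadratic growth bound of [2] extends to every order $p$ that satisfies (8). For unbounded $g$, the growth guaranteed by the span alone is exactly $2k_*$, and it is quadratic whenever $g$ lies outside the span. Without a core, even a bounded continuous integrand can fail.

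For noninteger powers $x^\alpha$ with the Laguerre weight and basis, the threshold is $x^{4\alpha+a+2}$. Nodes of order $n$ carry total weight of order $n^{-(4\alpha+a+2)}$, which causes an explicit bias at the threshold and divergence for higher powers. The same result applies to radial powers with Gaussian weights. For other inside functions and a fixed basis, Theorem 4 gives only a sufficient condition. Singularities of the outside function at finite endpoints have not been considered here.

## Appendix A. The Toeplitz limit

We prove Lemma 11. Let $T$ be the Toeplitz operator on $\ell^2(\mathbb N_0)$ with symbol

$$
\sigma(\theta)=(2-2\cos\theta)^\alpha .
$$

Identify $\phi_{n-j}$, $0\le j\le n$, with the $j$th unit vector, and extend $B_n$ by zero.

**The limit in $n$.** Let $\Pi$ be a polynomial. By (3), for each fixed $j$ the vector $P_n(\Pi(y)\phi_{n-j})$ converges to the $j$th column of the Toeplitz operator with symbol $\Pi(2-2\cos\theta)$.

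Choose $\Pi$ with $|y^\alpha-\Pi(y)|\le\epsilon$ on $[0,5]$. For every $M\ge\max(\alpha,\deg\Pi)$,

$$
|y^\alpha-\Pi(y)|\le\epsilon+C_\Pi(y/5)^M\qquad(y\ge0),
$$

where $C_\Pi$ does not depend on $M$. Using (6) and then letting $M\to\infty$, we get

$$
\limsup_{n\to\infty}\|(y^\alpha-\Pi(y))\phi_{n-j}\|\le\epsilon .
$$

Since the $B_n$ are uniformly bounded, it follows that $B_n\to T$ strongly. Hence $\varphi(B_n)\to\varphi(T)$ strongly.

The coordinates of $\psi_r$ are $(h_{n-j}/h_n)^{1/2}\rho^j$, and $h_{n-j}/h_n\le C(j+1)$ because $a>-1$. For fixed $r$, dominated convergence gives $\psi_r\to k_\rho=(\rho^j)_{j\ge0}$. Therefore

$$
\langle\psi_r,\varphi(B_n)\psi_r\rangle\to\int\varphi\,d\nu_\rho ,
$$

where $\nu_\rho$ is the spectral measure of $T$ at $k_\rho$.

**The spectral measure.** This step is the classical factorisation method of Calderón, Spitzer and Widom [11] and Rosenblum [12]. Let

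$$
d\omega_\rho=\frac{1-\rho^2}{|1-\rho e^{i\theta}|^2}\,\frac{d\theta}{2\pi}.
$$

For $s>0$, write $\sigma+s=|H|^2$, where $H$ is outer and both $H$ and $1/H$ are bounded. Then $(T+s)^{-1}=T_{1/H}T_{1/H}^*$. The vector $k_\rho$ is the reproducing kernel of the Hardy space at $\rho$, so

$$
\langle k_\rho,(T+s)^{-1}k_\rho\rangle=\frac{|H(\rho)|^{-2}}{1-\rho^2}.
$$

By the Poisson formula for $\log|H|$ and analytic continuation,

$$
\int\frac{d\nu_\rho(t)}{t-z}=\frac1{1-\rho^2}\exp\Big(-\int\log(\sigma-z)\,d\omega_\rho\Big)\qquad(z\notin[0,\infty)). \tag{17}
$$

Let $t$ range over a compact subset of $(0,\infty)$. There is a constant $c>0$ with $|\sigma(\theta)-t|\ge c\,|2-2\cos\theta-t^{1/\alpha}|$. Hence

$$
\sup_{t,\ 0\le\epsilon\le1}\ \int_{-\pi}^{\pi}\big|\log|\sigma(\theta)-t-i\epsilon|\big|\,d\theta<\infty. \tag{18}
$$

For fixed $\rho$, the function (17) is thus bounded as $z$ approaches this compact set from above. By Stieltjes inversion, $\nu_\rho$ is absolutely continuous on $(0,\infty)$ with density

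$$
\frac{\sin\big(\pi\,\omega_\rho\{\sigma>t\}\big)}{\pi(1-\rho^2)}\,\exp\Big(-\int\log|\sigma-t|\,d\omega_\rho\Big). \tag{19}
$$

**The limit in $r$.** As $\rho\to1$, the measure $\omega_\rho$ concentrates at $\theta=0$, where $\sigma$ vanishes. Outside any neighbourhood of 0, its density is $O(1-\rho)$. By (18), the exponential in (19) therefore tends to $1/t$. Moreover,

$$
\frac{\omega_\rho\{\sigma>t\}}{1-\rho^2}\to\frac1{2\pi}\int_{\{\sigma>t\}}\frac{d\theta}{4\sin^2(\theta/2)}=\operatorname{mp}(t^{1/\alpha}).
$$

Both limits are uniform on compact subsets of $(0,\infty)$, so (19) tends locally uniformly to $\operatorname{mp}(t^{1/\alpha})/t$. The measures $\nu_\rho$ are supported in $[0,4^\alpha]$ and $\varphi$ vanishes near 0. We can therefore integrate against $\varphi$, and the substitution $t=y^\alpha$ completes the proof. ∎
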